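# On the admissible maps in the Breuer–Major theorem on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Breuer–Major theorem; functional time series; Wiener chaos; kurtosis operators; random features

**Abstract.** Düker and Zoubouloglou proved a Breuer–Major theorem on Hilbert spaces when the trace norms of the autocovariance operators are $q$-summable and the transformation $G$ obeys a condition on its Hermite coefficients. They verified this condition for polynomials that are bounded on Hilbert tensor powers. We prove the theorem under a strictly weaker condition. Among maps of Hermite rank at least $q$, it covers every continuous polynomial, every map with a Lipschitz derivative of order $q-1$, and polynomials with discontinuous radial weights. Lipschitz continuity cannot be replaced by Hölder continuity. We also prove a converse. It characterizes the admissible polynomials for $q=1$ and the admissible elements of the $q$th chaos for every $q$. For other polynomials it is sharp up to a logarithmic factor, under a mild eigenvalue decay.

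## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real separable Hilbert spaces with $\dim\mathcal H_1=\infty$. Let $\{X_k\}_{k\in\mathbb Z}$ be a stationary Gaussian sequence in $\mathcal H_1$ with marginal law $\gamma=\mathcal N(0,Q)$, where $\ker Q=\{0\}$. Fix an integer $q\ge1$ and a centered map $G\in L^2(\gamma:\mathcal H_2)$ of Hermite rank at least $q$. We ask for which $G$

$$S_n[G]\doteq\frac1{\sqrt n}\sum_{k=1}^nG[X_k]\xrightarrow{d}\mathcal N(0,\mathcal T)\ \text{ in }\mathcal H_2,\qquad \operatorname{Cov}(S_n[G])\to\mathcal T\ \text{ in trace norm}.\tag{1}$$

The operator $\mathcal T$ is the Cesàro sum of $\sum_v\mathrm E[G[X_v]\otimes G[X_0]]$, so it is the usual long-run covariance whenever that series converges.

Write $\Gamma(v)[h]=\mathrm E[\langle X_0,h\rangle X_v]$ for the autocovariance operators and $\|\cdot\|_{\mathcal S_1}$ for the trace norm. Our dependence condition is

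$$\sum_{v\in\mathbb Z}\tau_v^q<\infty,\qquad \tau_v\doteq\|\Gamma(v)\|_{\mathcal S_1}.\tag{2}$$

We call $G$ *$q$-admissible* if (1) holds for every stationary Gaussian sequence with marginal law $\gamma$ that satisfies (2). In finite dimensions, all maps of rank at least $q$ are $q$-admissible, by Breuer and Major [5] and Arcones [1]. This fails in infinite dimensions [7, Example 3.1].

Let $\{e_j\}$ be an orthonormal eigenbasis of $Q$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $P_N$ project onto the span of $e_1,\dots,e_N$. The white-noise map is $W_u(x)=\sum_j\lambda_j^{-1/2}\langle x,e_j\rangle\langle u,e_j\rangle$. The autocorrelation operators are the contractions given by $\langle R(v)[u],u'\rangle=\mathrm E[W_u(X_0)W_{u'}(X_v)]$. They satisfy $\Gamma(v)=Q^{1/2}R(v)Q^{1/2}$ and $R(v)^*=R(-v)$.

Set $\mathcal K_p=\mathcal H_1^{\otimes p}\otimes\mathcal H_2$. Operators on $\mathcal H_1^{\otimes p}$, including the symmetrization $\mathrm{sym}$, act as the identity on the last factor. The multiple integral $I_p:\mathcal K_p\to L^2(\gamma:\mathcal H_2)$ with respect to $W$ satisfies $I_p[b]=I_p[\mathrm{sym}\,b]$ and $\|I_p[b]\|^2=p!\|\mathrm{sym}\,b\|^2$; see [11, Chapter 2]. We have $G=\sum_{p\ge q}I_p[g_p]$ with unique symmetric kernels $g_p$.

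A *measurable polynomial* is a map with a finite chaos expansion. A *continuous polynomial* is a finite sum $\sum_rA_r[x,\dots,x]$ with $A_r$ bounded and $r$-linear.

Düker and Zoubouloglou [7, Theorem 3.1] obtain (1) in two situations. Their Assumption A is $\sum_v\|R(v)\|_{\rm op}^q<\infty$, which is more restrictive than (2). Their Assumption B combines (2) with

$$g_p=(Q^{1/2})^{\otimes p}D_p,\qquad \sum_{p\ge q}p!\|D_p\|_{\rm op}^2<\infty,\tag{3}$$

where $g_p$ is viewed as an operator $\mathcal H_2\to\mathcal H_1^{\otimes p}$. In [8, Proposition 2.1], the result closest to ours, they prove (3) for continuous polynomials whose coefficients $A_r$ extend boundedly to $\mathcal H_1^{\otimes r}$. Other recent work treats long memory on Hilbert spaces [6] and Donsker-type convergence in the classical setting [2, 10].

Condition (3) requires regularity of $g_p$ in all $p$ variables jointly. We require it in only $q$ variables, tested on product vectors, and we allow nonsymmetric kernels. For $\boldsymbol u=(u_1,\dots,u_q)\in\mathcal H_1^q$ and $b\in\mathcal K_p$, let $b[\boldsymbol u]\in\mathcal K_{p-q}$ be the contraction of the first $q$ slots of $b$ with $u_1\otimes\cdots\otimes u_q$. Set $\pi(\boldsymbol u)=\prod_{r=1}^q\langle Q[u_r],u_r\rangle$.

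**Assumption C.** *There are $M<\infty$ and kernels $b_p\in\mathcal K_p$ with $\mathrm{sym}\,b_p=g_p$ such that*

$$\sum_{p\ge q}p!\,\|b_p[\boldsymbol u]\|^2\le M^2\pi(\boldsymbol u)\qquad\text{for all }\boldsymbol u\in\mathcal H_1^q.\tag{4}$$

The maps satisfying Assumption C form a vector space. Summing (4) over basis vectors gives $\sum_pp!\|b_p\|^2\le M^2(\operatorname{Tr}Q)^q$.

Our main conclusions are as follows.

*Assumption C is strictly weaker than (3) and implies that $G$ is $q$-admissible. It holds for all continuous polynomials of rank at least $q$. It is also necessary for $q$-admissibility when $G$ belongs to the $q$th chaos, and when $q=1$ and $G$ is any measurable polynomial.*

Section 2 proves sufficiency, and Section 3 verifies Assumption C without computing Hermite coefficients. Section 4 proves the converse results. Sections 5 and 6 treat kurtosis operators, robust covariance operators and random features.

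## 2. The limit theorem under Assumption C

**Theorem 2.1.** *Under (2) and Assumption C, the convergence (1) holds, and $\mathrm E\|S_n[G]\|^2\le M^2\sum_v\tau_v^q$ for all $n$. If (4) holds with $b_p=g_p$, then also $\|\mathrm E[G[X_v]\otimes G[X_0]]\|_{\mathcal S_1}\le M^2\tau_v^q$.*

The last bound is a dimension-free counterpart of [1, Lemma 1]. For $q=1$ and Lipschitz $G$, such a bound also follows from the Gaussian covariance identity; see [9]. We combine it with a truncation argument of the kind used in [5].

Set $\|F\|_*=\sup_n(\mathrm E\|S_n[F]\|^2)^{1/2}$. Choose finite-rank orthogonal projections $P_N'$ increasing to the identity of $\mathcal H_2$, and write $b^N=(P_N^{\otimes p}\otimes P_N')b$ for $b\in\mathcal K_p$.

**Lemma 2.2.**

*(a) If $\sum_{p\ge1}p!\|b_p\|^2<\infty$, then*

$$\Big\|\sum_pI_p[b_p]\Big\|_*^2\le\sum_{v\in\mathbb Z}\Big|\sum_pp!\langle R(v)^{\otimes p}b_p,b_p\rangle\Big|.\tag{5}$$

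*(b) Under (2), every finite sum $\sum_{p\ge q}I_p[b_p^N]$ satisfies (1).*

*(c) If centered maps $G_N$ satisfy (1) and $\|G-G_N\|_*\to0$, then $G$ satisfies (1).*

*Proof.* (a) The maps $J_k:u\mapsto W_u(X_k)$ are isometries into the Gaussian space of the sequence, and $J_l^*J_k=R(l-k)$. The variable $I_p[b](X_k)$ is the multiple integral of $J_k^{\otimes p}b$ over that space. For symmetric $g,g'$ this gives

$$\mathrm E\langle I_p[g](X_0),I_p[g'](X_v)\rangle=p!\langle R(v)^{\otimes p}g,g'\rangle.\tag{6}$$

Different orders are orthogonal, and symmetrization is a contraction. Hence

$$\mathrm E\Big\|S_n\Big[\sum_pI_p[b_p]\Big]\Big\|^2\le\sum_p\frac{p!}n\Big\|\sum_{k=1}^nJ_k^{\otimes p}b_p\Big\|^2,$$

and expanding the square proves (5).

(b) We use [1, Theorem 4]: if all covariances of a centered stationary Gaussian sequence in $\mathbb R^N$ are $q$-summable, then every centered square-integrable function of rank at least $q$ satisfies the central limit theorem with its long-run variance. The vectors $(W_{e_j}(X_k))_{j\le N}$ qualify, since $\|P_NR(v)P_N\|_{\rm op}\le\tau_v/\lambda_N$. The Cramér–Wold device gives the limit law. The covariances converge because, by (6), the lag-$v$ term is $O(\tau_v^q)$.

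(c) For centered $Y,Y'$ we have

$$\|\operatorname{Cov}Y-\operatorname{Cov}Y'\|_{\mathcal S_1}\le\|Y-Y'\|_{L^2}(\|Y\|_{L^2}+\|Y'\|_{L^2}).$$

Each $\|G_N\|_*$ is finite by (1), so $\operatorname{Cov}S_n[G_N]\to\operatorname{Cov}S_n[G]$ in trace norm, uniformly in $n$. Consequently $\mathcal T=\lim_n\operatorname{Cov}S_n[G]$ exists and is the trace-norm limit of the operators $\mathcal T_N$ associated with $G_N$. Thus $\mathcal N(0,\mathcal T_N)\to\mathcal N(0,\mathcal T)$ weakly. The converging-together theorem [3, Theorem 3.2] completes the proof. □

*Proof of Theorem 2.1.* We first show that, for every contraction $U$ on $\mathcal H_2$,

$$\sum_pp!\,\big|\langle(R(v)^{\otimes p}\otimes U)b_p,b_p\rangle\big|\le M^2\tau_v^q.\tag{7}$$

Take a singular value decomposition $P_N\Gamma(v)P_N=\sum_is_i\langle\cdot,x_i\rangle y_i$, with unit vectors $x_i,y_i\in P_N\mathcal H_1$ and $\sum_is_i\le\tau_v$. Put $u_i=Q^{-1/2}[x_i]$ and $u_i'=Q^{-1/2}[y_i]$. Then

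$$R_N\doteq P_NR(v)P_N=\sum_is_i\langle\cdot,u_i\rangle u_i'.$$

For $\boldsymbol i=(i_1,\dots,i_q)$, write $\boldsymbol u_{\boldsymbol i}=(u_{i_1},\dots,u_{i_q})$, and define $\boldsymbol u'_{\boldsymbol i}$ likewise. Expanding $R_N$ in the first $q$ slots gives

$$\langle(R_N^{\otimes p}\otimes U)b_p,b_p\rangle=\sum_{\boldsymbol i}s_{i_1}\cdots s_{i_q}\big\langle(R_N^{\otimes(p-q)}\otimes U)b_p[\boldsymbol u_{\boldsymbol i}],b_p[\boldsymbol u'_{\boldsymbol i}]\big\rangle.$$

The remaining operator is a contraction, and $\pi(\boldsymbol u_{\boldsymbol i})=\pi(\boldsymbol u'_{\boldsymbol i})=1$. Cauchy–Schwarz in $p$ and (4) therefore prove (7) with $R_N$ in place of $R(v)$. Since $R_N\to R(v)$ strongly, Fatou's lemma gives (7).

Taking $U=\mathrm{Id}$ and using (5) proves the variance bound. When $b_p=g_p$, the supremum over $U$ and (6) give the trace-norm bound.

Now let $G_N=\sum_{p=q}^NI_p[b_p^N]$. Since $\langle QP_N[u],P_N[u]\rangle\le\langle Q[u],u\rangle$, the kernels $b_p^N$ satisfy (4) with the same $M$. Hence $d_p^N=b_p-\mathbf 1_{\{p\le N\}}b_p^N$ satisfy (4) with $2M$. By (5), (7) and dominated convergence,

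$$\|G-G_N\|_*^2\le\sum_v\min\Big\{4M^2\tau_v^q,\ \sum_pp!\|d_p^N\|^2\Big\}\xrightarrow[N\to\infty]{}0.$$

Lemma 2.2(b) and (c) yield (1). □

**Proposition 2.3.** *Condition (3) implies Assumption C.*

*Proof.* Let $T=\max\{1,\operatorname{Tr}Q\}$ and $\varepsilon=1/(16T)$. Choose $N$ with $\operatorname{Tr}(Q(\mathrm{Id}-P_N))\le\varepsilon$. If $\Pi_1,\dots,\Pi_p$ are orthogonal projections commuting with $Q$, then (3) and the ideal property of the Hilbert–Schmidt norm give

$$\big\|((\Pi_1\otimes\cdots\otimes\Pi_p)g_p)[\boldsymbol u]\big\|^2\le\|D_p\|_{\rm op}^2\,\pi(\boldsymbol u)\prod_{r>q}\operatorname{Tr}(Q\Pi_r).\tag{8}$$

For the finitely many $p\le2q$, take $b_p=g_p$ and use (8) with $\Pi_r=\mathrm{Id}$.

Let $p>2q$. For $S\subseteq\{1,\dots,p\}$, let $\Pi_S$ be the tensor product with factor $P_N$ in the slots of $S$ and $\mathrm{Id}-P_N$ elsewhere. The kernels $g_{p,m}=\sum_{|S|=m}\Pi_Sg_p$ are symmetric and mutually orthogonal. Set

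$$b_p'=\sum_{m<p/2}g_{p,m},\qquad b_p''=\sum_{m\ge p/2}\binom pq\binom mq^{-1}(P_N^{\otimes q}\otimes\mathrm{Id})g_{p,m}.$$

A set of size $m$ has $\binom mq$ subsets of size $q$, so $\mathrm{sym}(b_p'+b_p'')=g_p$.

For $|S|<p/2$, the product of traces in (8) is at most $T^{p/2}\varepsilon^{p/2-q}=4^{-p}\varepsilon^{-q}$. There are at most $2^p$ such sets. The summands of $b_p''$ are orthogonal, and their coefficients are at most $(2q)^q$. Therefore

$$\|b_p'[\boldsymbol u]\|^2\le\varepsilon^{-q}\|D_p\|_{\rm op}^2\pi(\boldsymbol u),\qquad\|b_p''[\boldsymbol u]\|^2\le(2q)^{2q}\lambda_N^{-q}\|g_p\|^2\pi(\boldsymbol u).$$

Multiplying by $p!$ and summing proves (4) for $b_p=b_p'+b_p''$. □

## 3. Two classes of maps satisfying Assumption C

Below, Fréchet derivatives carry the multilinear norm, that is, the supremum over unit vectors in each argument.

**Proposition 3.1.** *Let $G=F-\mathrm EF[X_0]$ have rank at least $q$. Then (4) holds with $b_p=g_p$ in each of the following cases.*

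*(a) The map $F$ is $q-1$ times Fréchet differentiable and, for some $K<\infty$,*

$$\|D^{q-1}F[x]-D^{q-1}F[y]\|\le K(1+\|x\|+\|y\|)^K\|x-y\|.$$

*This includes every continuous polynomial.*

*(b) $F[x]=f(\|x-a\|^2)\Psi[x]$, where $a\in\mathcal H_1$, $\Psi$ is a continuous polynomial, and $f$ is a real Borel function with $\mathrm E|f(\|X_0-a\|^2)|^s<\infty$ for some $s>2$.*

*Proof.* We begin with a dual form of (4). Let $\mathcal H_0$ be the linear span of the $e_j$. A *test map* is a finite sum $\Phi=\sum_{r\ge0}I_r[f_r]$, with symmetric $f_r$ in the algebraic tensor product $\mathcal H_0^{\otimes r}\otimes\mathcal H_2$. Set $\|\Phi\|_{(q)}^2=\sum_r(r+q)!\|f_r\|^2$.

For $h=Q^{1/2}[u]\in\mathcal H_0$, the product formula gives

$$\delta_h\Phi\doteq W_u\Phi-\partial_h\Phi=\sum_rI_{r+1}[u\otimes f_r].$$

Thus, for $h_r=Q^{1/2}[u_r]\in\mathcal H_0$,

$$\Lambda\doteq\int\langle F,\delta_{h_1}\cdots\delta_{h_q}\Phi\rangle\,d\gamma=\sum_r(r+q)!\langle g_{r+q}[\boldsymbol u],f_r\rangle.\tag{9}$$

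It suffices to prove

$$|\Lambda|\le M\|h_1\|\cdots\|h_q\|\,\|\Phi\|_{(q)}.\tag{10}$$

Indeed, the supremum over $\Phi$ then gives (4) on $\mathcal H_0^q$, and Fatou's lemma extends it to $\mathcal H_1^q$.

Differentiating the Cameron–Martin formula shows that, for $F\in L^2(\gamma:\mathcal H_2)$,

$$\int\langle F,\delta_h\Phi\rangle\,d\gamma=\lim_{\varepsilon\to0}\frac1\varepsilon\int\langle F[x+\varepsilon h]-F[x],\Phi[x]\rangle\,\gamma(dx).\tag{11}$$

(a) The derivatives of order at most $q-1$ grow polynomially. Applying (11) $q-1$ times, with dominated convergence, gives

$$\Lambda=\int\langle\partial_{h_1}\cdots\partial_{h_{q-1}}F,\delta_{h_q}\Phi\rangle\,d\gamma.$$

One more application and the Lipschitz bound yield

$$|\Lambda|\le K\prod_r\|h_r\|\int(1+2\|x\|)^K\|\Phi[x]\|\,\gamma(dx).$$

Since $\|\Phi\|_{L^2}\le\|\Phi\|_{(q)}$, this proves (10).

(b) We remove the derivatives of $f$ by integration by parts, as in Malliavin's approach to smooth densities [12, Section 2.1]. We prove (10) with $M=C\|f(\|X_0-a\|^2)\|_{L^s}$, where $C$ denotes constants independent of $f$, $\Phi$ and the $h_r$. By density and Hölder's inequality, we may assume $f\in C_c^\infty(\mathbb R)$. Then (11) and the Leibniz rule give

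$$\Lambda=\sum_{l=0}^q\int f^{(l)}(\|x-a\|^2)\langle\Psi_l[x],\Phi[x]\rangle\,\gamma(dx).$$

Here the $\Psi_l$ are continuous polynomials independent of $f$. Their derivatives of orders $0,\dots,q$ are bounded by $C(1+\|x\|)^C\prod_r\|h_r\|$.

Define $s'$ by $1/s+1/s'=1/2$, and fix $N>2qs'$. Condition on $(\mathrm{Id}-P_N)[x]$ and write $P_N[x-a]=\sqrt\rho\,\theta$ with $\|\theta\|=1$. Then $\|x-a\|^2$ equals $\rho$ plus a constant. The conditional measure is $\frac12\rho^{N/2-1}\varphi_N\,d\rho\,d\theta$, where $\varphi_N$ is the Gaussian density of $P_N[X_0]$.

Integrate the $l$th term by parts $l$ times in $\rho$. The boundary terms at zero are $O(\rho^{N/2-q})$ and vanish. The differentiations produce powers $\rho^{-j}$ with $0\le j\le q$, and each derivative of $\varphi_N$ is a polynomial times $\varphi_N$. Hence

$$|\Lambda|\le C\prod_r\|h_r\|\int|f(\|x-a\|^2)|\,w(x)\sum_{|\alpha|\le q}\|\partial^\alpha\Phi[x]\|\,\gamma(dx),$$

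where $\partial^\alpha$ involves only the first $N$ coordinates and

$$w(x)=(1+\|x\|)^C\big(1+\|P_N[x-a]\|^{-2q}\big).$$

The choice of $N$ ensures $w\in L^{s'}(\gamma)$. For $|\alpha|=l\le q$,

$$\|\partial^\alpha\Phi\|_{L^2}^2\le\lambda_N^{-l}\sum_{r\ge l}\frac{(r!)^2}{(r-l)!}\|f_r\|^2\le\lambda_N^{-l}\|\Phi\|_{(q)}^2.$$

Hölder's inequality with exponents $s,s',2$ now gives (10). □

For later use, take $\Phi$ constant in (9), with $p$ in place of $q$, and apply (11). This shows that the kernels of a continuous polynomial $F$ satisfy

$$p!\,g_p[u_1,\dots,u_p]=\mathrm E\,D^pF[X_0]\big[Q^{1/2}u_1,\dots,Q^{1/2}u_p\big].\tag{12}$$

## 4. Necessary and sufficient conditions

Define

$$\omega_p(t)\doteq\sup\big\{p!\langle B^{\otimes p}g_p,g_p\rangle:\ 0\le B\le\mathrm{Id},\ \operatorname{Tr}(QB)\le t\big\}.$$

By (6), this is the largest covariance of the $p$th Hermite component over Gaussian pairs whose cross-covariance is nonnegative and has trace at most $t$. The relevant condition is

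$$\omega_p(t)=O(t^q)\quad\text{as }t\downarrow0,\qquad\text{for each }p\ge q.\tag{13}$$

Since $\omega_p$ is bounded, (13) gives $\omega_p(t)\le C_pt^q$ for all $t\ge0$.

**Theorem 4.1.** *If $G\in L^2(\gamma:\mathcal H_2)$ violates (13), there is a stationary Gaussian sequence with marginal law $\gamma$, satisfying (2) and $\Gamma(v)\ge0$ for all $v$, for which $\{S_n[G]\}$ is not bounded in probability.*

*Proof.* We use a gliding-hump construction. Fix $p$ for which (13) fails. We shall choose $0<c_j\le2^{-j}$ and $0\le B_j\le\mathrm{Id}$ with $t_j=\operatorname{Tr}(QB_j)\in(0,1]$. Set $m_j=\lceil t_j^{-q}\rceil$ and

$$R(0)=\mathrm{Id},\qquad R(v)=\sum_{j\ge1}c_j(1-|v|/m_j)_+B_j,\quad v\ne0.\tag{14}$$

These correlations are realized by a sum of independent Gaussian sequences. One is i.i.d. with covariance $Q^{1/2}(\mathrm{Id}-\sum_jc_jB_j)Q^{1/2}$. The $j$th of the others is $m_j^{-1/2}$ times a moving sum of $m_j$ i.i.d. vectors with covariance $c_jQ^{1/2}B_jQ^{1/2}$. Condition (2) holds because

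$$\Big(\sum_{v\ne0}\tau_v^q\Big)^{1/q}\le\sum_jc_jt_j(2m_j)^{1/q}\le4.$$

Let $X^{(j)}$ be the sequence defined by keeping the first $j$ terms of the series in (14), with autocovariances $\Gamma^{(j)}$ and normalized sums $S_n^{(j)}$.

Suppose that $c_l,B_l$ and numbers $\eta_l>0$ have been chosen for $l<j$. Put $c_j=2^{-j}\min\{1,\eta_1,\dots,\eta_{j-1}\}$. Since (13) fails, we can choose $B_j$ with

$$p!\langle B_j^{\otimes p}g_p,g_p\rangle>2j^2(2/c_j)^pt_j^q.$$

All autocorrelation operators of $X^{(j)}$ are nonnegative. They dominate $c_jB_j/2$ when $|v|\le m_j/2$, and there are at least $m_j$ such lags. Thus (6) gives

$$\sum_v\mathrm E\langle G[X_0^{(j)}],G[X_v^{(j)}]\rangle\ge m_j(c_j/2)^pp!\langle B_j^{\otimes p}g_p,g_p\rangle>2j^2.$$

The sum on the left has finitely many nonzero terms, so it still exceeds $2j^2$ for $P_N'G$ with $N$ large. By the central limit theorem for finitely dependent stationary vectors, $P_N'S_n^{(j)}[G]$ converges in law to a centered Gaussian vector $Z$ with $\mathrm E\|Z\|^2>2j^2$. Since $\mathrm E\|Z\|^4\le3(\mathrm E\|Z\|^2)^2$, the Paley–Zygmund inequality gives $\mathbb P(\|Z\|>j)\ge1/12$. Hence, for some $n_j$,

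$$\mathbb P\big(\|S_{n_j}^{(j)}[G]\|>j\big)>1/13.\tag{15}$$

There is $\eta_j>0$ such that (15) persists for every stationary Gaussian sequence with marginal law $\gamma$ and $\sup_v\|\Gamma(v)-\Gamma^{(j)}(v)\|_{\mathcal S_1}\le\eta_j$. Indeed, trace-norm convergence of the autocovariances implies weak convergence of $(X_1,\dots,X_{n_j})$. The marginals are fixed, so approximating $G$ in $L^2(\gamma)$ by bounded continuous maps gives weak convergence of $S_{n_j}[G]$. The portmanteau theorem applies because the event in (15) is given by an open set. This completes the induction.

The sequence (14) satisfies $\sup_v\|\Gamma(v)-\Gamma^{(j)}(v)\|_{\mathcal S_1}\le\sum_{l>j}c_l\le\eta_j$. Therefore $\mathbb P(\|S_{n_j}[G]\|>j)>1/13$ for every $j$. □

To state the characterizations, write $|T|=(T^*T)^{1/2}$ and consider also

$$\sum_{v\in\mathbb Z}\bar\tau_v^{\,q}<\infty,\qquad\bar\tau_v\doteq\operatorname{Tr}(Q|R(v)|).\tag{16}$$

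Polar decomposition gives $\tau_v^2\le\bar\tau_v\bar\tau_{-v}$, so (16) implies (2). The two conditions coincide if each $\Gamma(v)$ is nonnegative or commutes with $Q$.

**Theorem 4.2.** *Let $G$ be a measurable polynomial of rank at least $q$.*

*(a) If $q=1$, then $1$-admissibility, (13) and Assumption C are equivalent.*

*(b) If $G=I_q[g_q]$, then $q$-admissibility, (13) and Assumption C are equivalent. They hold exactly when $G$ agrees $\gamma$-a.e. with a continuous polynomial.*

*(c) For every $q$, condition (13) is necessary and sufficient for (1) to hold for all sequences with marginal law $\gamma$ that satisfy (16).*

*(d) Suppose $\operatorname{Tr}Q^{1-\delta}<\infty$ for some $\delta\in(0,1)$. If $\omega_q(t)=O(t^q)$ and $\omega_p(t)=O(t^q|\log t|^{-2p-1})$ as $t\downarrow0$ for each $p>q$, then $G$ is $q$-admissible.*

*Proof.* By Theorems 2.1 and 4.1, Assumption C implies admissibility, and admissibility implies (13).

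(a) Suppose $\omega_p(t)\le C_pt$. Since there are finitely many components, it suffices to construct $b_p$ for one fixed $p$. Fix $N$, and consider the finite-dimensional compact convex sets

$$\mathcal B=\{b\in\mathcal K_p:\ b=b^N,\ \mathrm{sym}\,b=g_p^N,\ \|b\|^2\le p\|g_p\|^2\},$$

$$\mathcal A=\{A\ge0\text{ on }P_N\mathcal H_1:\ \operatorname{Tr}(QA)\le1\}.$$

Take $A\in\mathcal A$ with eigenvalues $\alpha_1,\dots,\alpha_N$. Let $g_{\boldsymbol i}\in\mathcal H_2$ be the coefficients of $g_p^N$ in the corresponding tensor eigenbasis. Put $\mu(\boldsymbol i)=\min_r\alpha_{i_r}$, and let $k(\boldsymbol i)$ be the number of slots attaining this minimum. Define $b$ by the coefficients

$$b_{\boldsymbol i}=w(\boldsymbol i)g_{\boldsymbol i},\qquad w(\boldsymbol i)=\frac p{k(\boldsymbol i)}\mathbf 1_{\{\alpha_{i_1}=\mu(\boldsymbol i)\}}.$$

Over permutations of the slots, $w$ has average $1$ and $w^2$ has average at most $p$. Hence $b\in\mathcal B$. With $\Pi_s=\mathbf 1_{(s,\infty)}(A)$, we also obtain

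$$\begin{aligned}\langle(A\otimes\mathrm{Id})b,b\rangle&\le p\sum_{\boldsymbol i}\mu(\boldsymbol i)\|g_{\boldsymbol i}\|^2=p\int_0^\infty\|\Pi_s^{\otimes p}g_p^N\|^2\,ds\\&\le\frac{pC_p}{p!}\int_0^\infty\operatorname{Tr}(Q\Pi_s)\,ds\le\frac{pC_p}{p!}.\end{aligned}$$

The left side is continuous, convex in $b$ and linear in $A$. By the minimax theorem [13], a single $b_{(N)}\in\mathcal B$ satisfies this bound for all $A\in\mathcal A$. Choosing $A$ of rank one gives

$$p!\|b_{(N)}[u]\|^2\le pC_p\langle QP_N[u],P_N[u]\rangle\le pC_p\langle Q[u],u\rangle,\qquad u\in\mathcal H_1.$$

The sequence $b_{(N)}$ is bounded. Any weak limit point $b_p$ satisfies the same bound and $\mathrm{sym}\,b_p=g_p$. This is Assumption C.

(b) By Proposition 3.1(a), it remains to show that (13) makes $G$ a continuous polynomial. Rank-one projections $B$ and homogeneity give $\|g_q[u,\dots,u]\|\le C\|Q^{1/2}[u]\|^q$. By polarization, there is a bounded symmetric $q$-linear map $A$ with

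$$g_q[\boldsymbol u]=A[Q^{1/2}u_1,\dots,Q^{1/2}u_q].$$

Complexify $A$ and set $\Psi[x]=\mathrm EA[x+\mathrm iX_0,\dots,x+\mathrm iX_0]$. This is a real continuous polynomial.

If $X'$ is an independent copy of $X_0$, the law of $X'+\mathrm iX_0$ is invariant under multiplication by unimodular complex numbers. Hence $\mathrm ED^p\Psi[X']$ vanishes for $p\ne q$ and equals $q!A$ for $p=q$. By (12), $\Psi=I_q[g_q]$ almost everywhere.

(c) Necessity follows from Theorem 4.1, whose sequence satisfies (16). For sufficiency we use the mixed Schwarz inequality

$$|\langle Tb,b\rangle|^2\le\langle|T|b,b\rangle\langle|T^*|b,b\rangle.\tag{17}$$

Let $b=g_p-g_p^N$ and $0\le B\le\mathrm{Id}$. Since $\operatorname{Tr}(QP_NBP_N)\le\operatorname{Tr}(QB)$, we have $p!\langle B^{\otimes p}b,b\rangle\le4\omega_p(\operatorname{Tr}(QB))$. By (5), (17) and dominated convergence,

$$\|I_p[g_p-g_p^N]\|_*^2\le\sum_v\min\big\{4C_p(\bar\tau_v\bar\tau_{-v})^{q/2},\ p!\|g_p-g_p^N\|^2\big\}\to0.$$

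Summing over the finitely many $p$ and applying Lemma 2.2 proves (1).

(d) Rescaling $X_k$ and the argument of $G$, we may assume $\lambda_1\le1$. Fix a sequence satisfying (2) and an order $p>q$. For $m\ge1$, let $E_m$ be the spectral projection of $Q$ on $(2^{-m},2^{1-m}]$. Put $E_{>m}=\sum_{l>m}E_l$ for $m\ge0$, so that

$$\operatorname{Tr}(QE_{>m})\le2^{-\delta m}\operatorname{Tr}Q^{1-\delta}.\tag{18}$$

Fix an integer $L$ with $\delta L\ge q+2$. For $i\ge1$, let $\mathcal W_i$ be the set of words $\boldsymbol m\in\{1,\dots,Li,\infty\}^p$ whose $(q+1)$th smallest letter, counted with multiplicity, is $i$. For such a word, set $E_{\boldsymbol m}=E_{m_1}\otimes\cdots\otimes E_{m_p}$, where $E_\infty$ stands for $E_{>Li}$. These projections are mutually orthogonal and sum to the identity as $i$ and $\boldsymbol m$ vary. Moreover $|\mathcal W_i|\le p(Li+1)^{p-1}$.

We claim that

$$\|I_p[E_{\boldsymbol m}g_p]\|_*^2\le Ci^{-2p-1},\qquad\boldsymbol m\in\mathcal W_i.\tag{19}$$

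Here and below, $C$ is independent of $i$, $\boldsymbol m$ and $v$. By symmetry of $g_p$, we may assume $m_1\le\cdots\le m_p$, so $m_{q+1}=i$. Set

$$T_r=E_{m_r}R(v)E_{m_r},\qquad\beta_v=p!\langle(T_1\otimes\cdots\otimes T_p)g_p,g_p\rangle.$$

By (5), it suffices to show $|\beta_v|\le Ci^{-2p-1}\tau_v^q$. For finite $m_r$,

$$\|T_r\|_{\mathcal S_1}\le2^{m_r}\tau_v,\qquad\operatorname{Tr}(Q|T_r|)\le2^{1-m_r}\|T_r\|_{\mathcal S_1}\le2\tau_v.\tag{20}$$

Suppose first that $\tau_v\le2^{-\delta Li}$. The first $q+1$ operators $T_r$ have norm at most $2^i\tau_v$, and the others are contractions. Thus $|\beta_v|\le C(2^i\tau_v)^{q+1}\le C2^{-i}\tau_v^q$, which is enough.

Suppose next that $\tau_v>2^{-\delta Li}$, and put $t=\min\{\tau_v,2^{-\delta i}\}$. Since $|T_r|\le E_{m_r}$, (18) and (20) give $\operatorname{Tr}(Q|T_r|)\le Ct$ for every $r>q$. Therefore

$$B=\frac1p\Big(\frac t{\tau_v}\sum_{r\le q}|T_r|+\sum_{r>q}|T_r|\Big)$$

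satisfies $0\le B\le\mathrm{Id}$, $\operatorname{Tr}(QB)\le Ct$, and

$$|T_1|\otimes\cdots\otimes|T_p|\le p^p(\tau_v/t)^qB^{\otimes p}.$$

The same construction applies to the $T_r^*$. By (17), the hypothesis on $\omega_p$ and $t\le2^{-\delta i}$,

$$|\beta_v|\le p^p(\tau_v/t)^q\omega_p(Ct)\le Ci^{-2p-1}\tau_v^q.$$

This proves (19).

Each $I_p[E_{\boldsymbol m}g_p]$ satisfies Assumption C, since for an ordered word

$$\|(E_{\boldsymbol m}g_p)[\boldsymbol u]\|^2\le2^{iq}\|g_p\|^2\pi(\boldsymbol u).$$

So does $I_q[g_q]$, by (b). Let $G_N$ be the sum of $I_q[g_q]$ and all these pieces with $p>q$ and $i\le N$. Then $G_N$ satisfies (1) by Theorem 2.1. Finally, (19) and the bound on $|\mathcal W_i|$ give $\|G-G_N\|_*\le C\sum_{i>N}i^{-3/2}\to0$, and Lemma 2.2(c) applies. □

**Remark 4.3.** When $q\ge2$ and $G$ has components of order above $q$, we do not know whether (13) alone suffices under (2). Part (d) leaves a logarithmic gap in that case. We also do not claim that Assumption C is necessary for maps with infinite chaos expansions.

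The smoothness exponent in Proposition 3.1(a) is optimal for every $Q$.

**Corollary 4.4.** *For every $q\ge1$, there is a function $G:\mathcal H_1\to\mathbb R$ of rank $q$ that is not $q$-admissible, although its derivatives of orders $0,\dots,q-1$ are bounded and $D^{q-1}G$ is $\alpha$-Hölder for every $\alpha\in(0,1)$.*

*Proof.* Let $\varphi$ be the density of $Z\sim\mathcal N(0,1)$, and let $\chi\in C_c^\infty(\mathbb R)$ be nonnegative and nonzero. Put $\psi=(-1)^q(\chi\varphi)^{(q)}/\varphi$. For the Hermite polynomials $H_m$, we have $\mathrm E[\psi(Z)H_m(Z)]=\mathrm E[\chi(Z)H_m^{(q)}(Z)]$. Hence $\psi\in C_c^\infty(\mathbb R)$ is centered and has rank $q$.

Choose distinct $j_k$ with $\mu_k=\lambda_{j_k}\le2^{-k}$, and set

$$G[x]=\sum_{k\ge1}k\,\mu_k^{q/2}\,\psi\big(\mu_k^{-1/2}\langle x,e_{j_k}\rangle\big).$$

The $l$th derivative of the $k$th term is bounded by $Ck\mu_k^{(q-l)/2}$ for $l\le q$. Its derivative of order $q-1$ therefore has $\alpha$-Hölder constant at most $Ck\mu_k^{(1-\alpha)/2}$. Summing over $k$ gives the asserted regularity.

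Taking $B$ to be the projection onto $e_{j_k}$ gives $\omega_q(\mu_k)\ge ck^2\mu_k^q$ with $c>0$. Now apply Theorem 4.1. □

## 5. Kurtosis and robust covariance operators

Let $\mathcal H_2=\mathcal H_1\otimes\mathcal H_1$, identified with the Hilbert–Schmidt operators. For $r>0$, consider

$$F_1[x]=\|x\|^2\,x\otimes x,\qquad F_2[x]=\frac{x\otimes x}{\|x\|^2},\qquad F_3[x]=\mathbf 1_{\{\|x\|\le r\}}\,x\otimes x,$$

with $F_2[0]=0$, and put $G_i=F_i-\mathrm EF_i[X_0]$. The first map defines the fourth-order blind identification (FOBI) kurtosis operator. It is treated in [8, Section 3] only after smoothing by an operator in the Schatten class $\mathcal S_4$. The second defines the spatial sign covariance operator with known center; see [4] for independent data. The third defines a trimmed covariance operator.

**Lemma 5.1.** *If $\sum_v\|\Gamma(v)\|_{\mathcal S_1}^2<\infty$, then $G_1,G_2,G_3$ satisfy (1), and their long-run covariance series converge absolutely in trace norm. The map $G_1$ does not satisfy (3).*

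*Proof.* The maps are even and centered, so their ranks are at least two. All negative moments of $\|X_0\|$ are finite, because $\|X_0\|\ge\|P_N[X_0]\|$ for every $N$. Proposition 3.1(b) and Theorem 2.1 give the first claim.

Let $A$ be the symmetric $4$-linear map with $A[x,x,x,x]=F_1[x]$. If (3) held, then (12) would give, for every $j\ge2$,

$$\langle D_4[e_1\otimes e_1],e_1\otimes e_1\otimes e_j\otimes e_j\rangle=\langle A[e_1,e_1,e_j,e_j],e_1\otimes e_1\rangle=\tfrac16.$$

This contradicts Bessel's inequality. □

In particular, the implication in Proposition 2.3 is strict, even among continuous polynomials.

## 6. Random features with measurable activations

Let $(\Theta,\nu)$ be a probability space such that $\mathcal H_2=L^2(\Theta,\nu)$ is separable. Let $t\mapsto h_t\in\mathcal H_1\setminus\{0\}$ and $t\mapsto c_t\in\mathbb R$ be measurable. Put $\sigma_t^2=\langle Q[h_t],h_t\rangle$ and $\kappa_t=\|h_t\|^2/\sigma_t^2$. For a Borel function $\phi$ with $V(t)=\operatorname{Var}\phi(\langle X_0,h_t\rangle+c_t)$ finite $\nu$-a.e., define

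$$G[x](t)=\phi(\langle x,h_t\rangle+c_t)-\mathrm E\phi(\langle X_0,h_t\rangle+c_t)=\sum_{p\ge1}a_p(t)H_p(\langle x,h_t\rangle/\sigma_t).$$

**Lemma 6.1.** *Suppose $a_p=0$ $\nu$-a.e. for $p<q$, and $\int_\Theta V(t)\kappa_t^q\,\nu(dt)<\infty$. Then $G$ satisfies (4) with $b_p=g_p$, and hence is $q$-admissible.*

*Proof.* Since $\kappa_t\ge1/\lambda_1$, the map $G$ is square integrable. Its kernels are $g_p(t)=a_p(t)w_t^{\otimes p}$, where $w_t=Q^{1/2}[h_t]/\sigma_t$ is a unit vector. We have $\langle w_t,u\rangle^2\le\kappa_t\langle Q[u],u\rangle$ and $\sum_pp!a_p(t)^2=V(t)$. Therefore

$$\sum_{p\ge q}p!\|g_p[\boldsymbol u]\|^2=\int_\Theta V(t)\prod_{r=1}^q\langle w_t,u_r\rangle^2\,\nu(dt)\le\pi(\boldsymbol u)\int_\Theta V(t)\kappa_t^q\,\nu(dt).\qquad\square$$

**Remark 6.2.** In [8, Lemma 5.1], $\phi$ is bounded and continuous, and the hypothesis is $\sum_pp!\int a_p(t)^2\kappa_t^p\,\nu(dt)<\infty$. If $\kappa_t>1$ on a set of positive measure, Mehler's formula then forces $\phi$ to be real analytic. Lemma 6.1 replaces the exponent $p$ by the fixed exponent $q$. For example, every bounded measurable activation of the required rank is allowed once $\int\kappa_t^q\,\nu(dt)<\infty$.
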